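# Gradient Flow in Random Linear Recurrent Networks: Explicit Solution, Stability and Learning Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

We solve gradient flow (GF) for a linear recurrent network that is trained through its fixed point, starting from full-rank random connectivity of gain $g<1$. Schuessler et al. (2020) expanded this dynamics to third order in training time, considered a closed form out of reach, and noted that learning might diverge. We encode all orders by chain diagrams and sum them into ratios of Fredholm determinants. For one input and one output, the solution holds at every network size and shows that GF never diverges in finite time. In the large-size limit, it covers any fixed number of channels and also gives the outlier eigenvalues of the trained matrix. Since the diagram weights are nonnegative, we can prove that the network stays stable throughout training, for every target. Finally, the perturbative scaling laws fail near $g=1$: the learning time is of order $(1-g^2)^{5/2}$ rather than $(1-g^2)^2$, and the weight change is of order $(1-g^2)^{3/2}$, independently of the target.

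## 1 Introduction

**Motivation.** Recurrent networks are usually trained from a large random connectivity matrix. What trajectory does learning follow, and how does the random part affect it? Does the network stay stable although nothing in the loss enforces stability?

Schuessler et al. (2020) isolated a minimal model for these questions: a linear network whose fixed point must produce a prescribed output. Its gradient involves the inverse of $I-W$, which in their view precludes a closed form and opens the possibility of divergence. Their quantitative conclusions about speed and rank rest on three terms of a time expansion. To our knowledge the model has remained unsolved; see Appendix A for a survey.

**Our contribution.** We solve this model by the method of Yarotsky, Golikov and Gusev (2026). One expands GF in time, represents the coefficients by diagrams, and turns a recurrence for the diagrams into a differential equation for their generating function.

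1. In Section 3 we reduce the time expansion to a single recurrence.
2. In Section 4 we sum the expansion for a one-channel network of any size and prove that GF exists for all time. The input and output weights may be frozen or trained.
3. In Section 5 we obtain the large-size limit for Gaussian initialization and any target matrix, uniformly in time.
4. In Section 6 we find the outlier eigenvalues of the trained network and prove that its spectral radius stays below one.
5. In Section 7 we identify two learning regimes, find their exponents, and bound the effective rank of the weight change uniformly in the gain and the target.

Yarotsky et al. study tensor decomposition, and their summation of the limiting series is formal. In our setting both the limit and the summation can be justified.

## 2 The setting: GF-learned fixed points

The network has recurrent weights $W\in\mathbb R^{N\times N}$ and input and output weights $B,C\in\mathbb R^{N\times d}$. For a constant input $\iota$, its state relaxes with velocity $-x+Wx+B\iota$, or is iterated as $x\leftarrow Wx+B\iota$. If $W$ has spectral radius below one, both dynamics converge, and the network computes the linear map

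$$f=C^\top RB,\qquad R=(I-W)^{-1}.$$

This is also the linear deep equilibrium model. For whitened inputs and a target $F\in\mathbb R^{d\times d}$, the loss is $\frac12\|E\|_F^2$ with $E=F-f$. Writing $X=RB$ and $Y=R^\top C$, GF reads

$$\dot W=YEX^\top,\qquad \dot B=\eta YE,\qquad \dot C=\eta XE^\top. \tag{1}$$

Here $\eta\ge0$ is a relative learning rate. Schuessler et al. take $d=1$ and $\eta=0$. We write $\Delta W=W-W_0$ for the weight change and $\|\cdot\|_*$ for the nuclear norm.

**One channel.** For $d=1$ we write $m,w,x,y,z$ for $B,C,X,Y,f$, and set

$$\hat x=\frac{x}{\sqrt{\eta+|x|^2}},\qquad \hat y=\frac{y}{\sqrt{\eta+|y|^2}},\qquad \rho=\sqrt{(\eta+|x|^2)(\eta+|y|^2)}.$$

GF is a time change of the *normalized flow*, which does not depend on the target:

$$W'=\hat y\hat x^\top,\quad m'=\eta y/\rho,\quad w'=\eta x/\rho;\qquad \dot s=(F-z)\rho,\quad s(0)=0. \tag{2}$$

Primes denote $d/ds$. Put $u=R\hat y$, $v=R^\top\hat x$ and $\theta=\hat x^\top R\hat y$. From $R'=RW'R$ we get $x'=\sqrt{\eta+|x|^2}\,u$ and $y'=\sqrt{\eta+|y|^2}\,v$. Both square roots therefore have logarithmic derivative $\theta$, and

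$$R'=uv^\top,\qquad \hat x'=u-\theta\hat x,\qquad \hat y'=v-\theta\hat y. \tag{3}$$

It follows that $u'=Rv$ and $v'=R^\top u$. The learning curve is determined by the single function $p(s)=\exp\int_0^s\theta$, since

$$p=\frac{\det(I-W_0)}{\det(I-W)},\qquad \rho=\rho_0p^2,\qquad z'=\rho-\frac{\eta^2}{\rho}. \tag{4}$$

## 3 Time expansion and chain diagrams

**Diagram merging.** A *chain* is a scalar $a^\top A_1\cdots A_lb$, drawn as a path with end vectors $a,b$ and edges $A_i\in\{W,W^\top,R,R^\top\}$. Differentiating an edge cuts the path and attaches new pieces to the two cut ends. This is the merging operation of Yarotsky et al. in our model. Every Taylor coefficient of $p$ is thus a polynomial in initial chains.

**The generating function.** Starting from $\theta$, merging produces only chains in which $R$ and $R^\top$ alternate. They form three families, according to their ends. Let

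$$\mathbf R=\begin{pmatrix}0&R\\R^\top&0\end{pmatrix},\quad \mathbf x=\binom{\hat x}{0},\quad \mathbf y=\binom{0}{\hat y},\quad H=\sum_{j\ge0}k^{-j}\mathbf R^{j+1}.$$

The families have generating functions $h_{11}=\mathbf x^\top H\mathbf x$, $h_{22}=\mathbf y^\top H\mathbf y$ and $h_{12}=\mathbf x^\top H\mathbf y$. One nonlinear combination of them evolves autonomously:

$$h=h_{12}+\sqrt{(k+h_{11})(k+h_{22})}=k+\sum_{j\ge0}c_jk^{-j}. \tag{5}$$

Its first coefficients are $c_0=\theta$ and $c_1=\frac12(u^\top u+v^\top v)$.

**Proposition 3.1** (B.1). *Every solution of (3) with invertible $R$, real or complex, satisfies $h'=h^2-2\theta h-k^2$. Equivalently,*

$$c_0'=2c_1-c_0^2,\qquad c_j'=2c_{j+1}+\sum_{i=1}^{j-1}c_ic_{j-i}\quad(j\ge1). \tag{6}$$

In particular, $p''=2c_1p$.

## 4 Explicit solution at finite size [B]

The initialization enters through the Borel transform of (5), the entire function

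$$\varphi(\sigma)=\sum_{j\ge0}c_j(0)\frac{\sigma^j}{j!}.$$

Given another entire function $\psi$, let $D[\psi](s)$ be the Fredholm determinant $\det(I+K)$ on $[0,s]$ with kernel

$$K(\sigma,\sigma')=\tfrac12\varphi(|\sigma-\sigma'|)+\tfrac12\varphi(\sigma+\sigma')-\psi(\sigma+\sigma'). \tag{7}$$

It extends to an entire function of $s$.

**Theorem 4.1.** *Let $d=1$ and $\eta\ge0$. Take any $N$ and any initialization with $I-W_0$ invertible and $m,w\neq0$.*

1. *The maximal interval of the normalized flow is the component of $\{s\in\mathbb R:D[\varphi](s)\ne0\}$ containing $0$. On this interval,*
$$\boxed{p=\frac{D[0]}{D[\varphi]},\qquad c_1=-(\log D[\varphi])''.} \tag{8}$$
2. *For every target, GF exists for all $t\ge0$ and $I-W(t)$ stays invertible. If $F\neq z_0$, the learning curve has the parametric form*
$$z(s)=z_0+\int_0^s\Big(\rho_0p^2-\frac{\eta^2}{\rho_0p^2}\Big),\qquad t(s)=\int_0^s\frac{1}{(F-z)\rho_0p^2}. \tag{9}$$

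**Example.** Let $W_0=0$ and $\eta=0$, with $w,m$ orthonormal. Substitution into (2) verifies that, in the basis $(w,m)$,

$$W=\begin{pmatrix}1-\operatorname{sech}s&\tanh s\\ s-\tanh s&1-\operatorname{sech}s\end{pmatrix},\qquad p=\frac1{1-s\tanh s},\qquad z=p\tanh s. \tag{10}$$

Here $\varphi=\sinh$.

## 5 The large-size limit [C]

Let $W_0$ have independent $\mathcal N(0,g^2/N)$ entries, with $0\le g<1$. Independently, let $B_0,C_0$ have independent $\mathcal N(0,1/N)$ entries. We obtain these matrices by rescaling corners of fixed infinite Gaussian arrays. All limits are almost sure as $N\to\infty$, with $g,\eta,d,F$ fixed. By rotational invariance we may assume $F=\operatorname{diag}(F_1,\dots,F_d)$ with $F_a\ge0$.

**Contracted diagrams.** Only non-crossing Wick pairings survive the limit. To count them, define a power series $\omega(k)$ with $\omega(0)=0$, and coefficients $\nu_n(\lambda)$ for $|\lambda|>g$, by

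$$k=\omega-\frac{g^2\omega}{1-\omega^2},\qquad \sum_{n\ge0}\nu_n(\lambda)k^{2n}=\frac1{\lambda(1-\omega^2)-g^2}. \tag{11}$$

Put $\beta=(1-g^2)^{-1}$, $\rho_0=\eta+\beta$, and

$$\varphi_\lambda(\sigma)=\frac1{\rho_0}\sum_{n\ge1}\nu_n(\lambda)\frac{\sigma^{2n-1}}{(2n-1)!}.$$

At $\lambda=1$ the coefficients are given by Fuss–Narayana polynomials:

$$\nu_n(1)=\beta^{3n+1}Q_n(g),\qquad Q_n(g)=\frac1{2n+1}\sum_{i=1}^n\binom{2n+1}{i}\binom{n-1}{i-1}g^{2i-2}. \tag{12}$$

In Sections 5–7 and Appendices C–E, the symbols $D,p,\rho,z$ refer to (7)–(9) with $\varphi=\varphi_1$, $z_0=0$ and $\rho=\rho_0p^2$.

**Theorem 5.1.** *The function $D[\varphi]$ has a smallest positive zero $s_*$, and $z(s)$ increases from $0$ to $\infty$ on $[0,s_*)$. Define the clocks*

$$\dot s_a=(F_a-z(s_a))\rho(s_a),\qquad s_a(0)=0.$$

*For all sufficiently large $N$, the flow (1) exists for all $t\geq0$ and converges to a point of zero loss. Moreover,*

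$$\sup_{t\ge0}\big\|f(t)-\operatorname{diag}\big(z(s_1(t)),\dots,z(s_d(t))\big)\big\|\to0.$$

As a check, take $d=1$, $\eta=0$ and $\tilde t=\beta^2t$. Then $p=1+\beta^3s^2+O(s^4)$, and (9) gives

$$z=F\Big[\tilde t-\frac{\tilde t^2}2+(1+8F^2\beta)\frac{\tilde t^3}6\Big]+O(t^4).$$

This is Eq. (15) of Schuessler et al.

## 6 Eigenvalues and stability [D]

Invertibility of $I-W$ prevents an eigenvalue from passing through $1$. It does not prevent a complex pair from destabilizing the fixed point. Outlier formulas for independent low-rank perturbations do not settle the question, because $\Delta W$ is built from $W_0$.

**Theorem 6.1.**

1. *For every $g'>g$, uniformly in $t\ge0$ and $|\lambda|\ge g'$,*
$$\frac{\det(\lambda-W(t))}{\det(\lambda-W_0)}\to\prod_{a=1}^d\frac{D[\varphi_\lambda](s_a(t))}{D[0](s_a(t))}. \tag{13}$$
*Thus the limiting eigenvalues in $|\lambda|>g$ are exactly the zeros of the right side.*
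2. *Let $\lambda_*(s)$ be the largest modulus of a zero of $\lambda\mapsto D[\varphi_\lambda](s)$ in $|\lambda|>g$, or $g$ if there is none. On $[0,s_*)$ this function is continuous, nondecreasing and less than $1$, and it tends to $1$ as $s\uparrow s_*$. Whenever $\lambda_*(s)>g$, the positive number $\lambda_*(s)$ is itself a zero.*
3. *The spectral radius satisfies*
$$\limsup_{N\to\infty}\ \sup_{t\ge0}\ \operatorname{spr}W(t)\le\max_a\lambda_*(s_a(\infty))<1.$$

The mechanism is of Perron–Frobenius type. The entries of $W(t)$ have both signs, but each $\operatorname{tr}(W(t)^j-W_0^j)$ converges to a sum of diagrams with nonnegative weights. The first instability would therefore have to occur at $\lambda=1$, and (4) excludes this.

## 7 Learning regimes [E]

We now take $d=1$, $\eta=0$ and $F>0$. Let $s(t)$ be the limiting clock. Define the mean learning time of the limiting trajectory by $\mathcal T=F^{-1}\int_0^\infty(F-z)\,dt$.

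**Theorem 7.1.**

1. *$\mathcal T$ is strictly decreasing in $g$. With absolute implied constants,*
$$\mathcal T\asymp\min\{\beta^{-2},\ \beta^{-5/2}/F\},\qquad s(\infty)\asymp\min\{F/\beta,\ \beta^{-3/2}\}.$$
2. *There is a constant $\kappa>0$, given in (16), with the following property. For fixed $F$ and $0<a<1$, the time at which $z=aF$ is asymptotic to $\kappa(1-g^2)^{5/2}/F$ as $g\uparrow1$.*
3. *For every $t\in[0,\infty]$, we have $\|\Delta W(t)\|_*\to s(t)<1.2\,(1-g^2)^{3/2}$. For every $r\ge0$, the singular values satisfy*
$$\limsup_{N\to\infty}\sum_{i>r+1}\operatorname{sv}_i(\Delta W(t))\le s(t)\sum_{j\ge r}\frac{3.2^j}{j!}.$$

| Regime | Scaling condition | Order of $\mathcal T$ | Order of final $\Vert\Delta W\Vert_*$ |
|---|---|---|---|
| Lazy | $F^2\ll1-g^2$ | $(1-g^2)^2$ | $F(1-g^2)$ |
| Rich | $F^2\gg1-g^2$ | $(1-g^2)^{5/2}/F$ | $(1-g^2)^{3/2}$ |

The first row is the first-order prediction of Schuessler et al. Every fixed nonzero target enters the second row as $g\uparrow1$. Since $\kappa$ does not depend on $a$, the rescaled learning curve becomes a step in this limit.

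## 8 Discussion

**Theoretical predictions.** The solution has three consequences that a truncated expansion cannot establish.

1. Arbitrarily large targets are learned without loss of stability, while a real outlier approaches $1$ from below.
2. Near $g=1$, learning consists of a plateau followed by an abrupt drop, although the initial weights are not small.
3. The rank needed to approximate $\Delta W$ to a given relative accuracy is bounded independently of the gain, the target and the training time.

**Scope and generalizations.** Our theorems concern fixed-point tasks, whitened inputs and a fixed number of channels. The limit $N\to\infty$ is taken before $g\uparrow1$. For time-dependent targets or correlated inputs, the residuals can give diagrams negative weights, and we leave stability in those cases open.

## References

- Bai, Z. D., Yin, Y. Q. (1986). Limiting behavior of the norm of products of random matrices and two problems of Geman–Hwang. *Probab. Theory Relat. Fields* 73.
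- Bordelon, B., Cotler, J., Pehlevan, C., Zavatone-Veth, J. (2025). Dynamically learning to integrate in recurrent neural networks. Preprint.
- Chizat, L., Colombo, M., Fernández-Real, X., Figalli, A. (2024). Infinite-width limit of deep linear neural networks. *Comm. Pure Appl. Math.* 77.
- Dandapanthula, S., Ramdas, A. (2025). Gradient descent for deep equilibrium single-index models. Preprint.
- Dyson, F. (1976). Fredholm determinants and inverse scattering problems. *Comm. Math. Phys.* 47.
- Fukumizu, K. (1998). Effect of batch learning in multilayer neural networks. *ICONIP*.
- Haagerup, U., Kemp, T., Speicher, R. (2010). Resolvents of R-diagonal operators. *Trans. AMS* 362.
- Hardt, M., Ma, T., Recht, B. (2018). Gradient descent learns linear dynamical systems. *JMLR* 19.
- *How recurrent networks learn from many patterns: a forward-backward dynamical mean-field theory* (2026). arXiv:2612.24853.
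- Kawaguchi, K. (2021). On the theory of implicit deep learning: global convergence with implicit layers. *ICLR*.
- Krein, M. G. (1954). On a method of effective solution of an inverse boundary problem. *Dokl. Akad. Nauk SSSR* 94.
- Lauditi, C., Pehlevan, C., Bordelon, B. (2026). Spectral dynamics in deep networks: feature learning, outlier escape, and learning rate transfer. arXiv:2605.07870.
- Mingo, J., Speicher, R. (2017). *Free Probability and Random Matrices*. Springer.
- Proca, A., Dominé, C., Shanahan, M., Mediano, P. (2025). Learning dynamics in linear recurrent neural networks. *ICML*.
- Schuessler, F., Mastrogiuseppe, F., Dubreuil, A., Ostojic, S., Barak, O. (2020). The interplay between randomness and structure during learning in RNNs. *NeurIPS*. arXiv:2006.11036.
- Simon, B. (1999). A new approach to inverse spectral theory, I. *Ann. Math.* 150.
- Tao, T. (2013). Outliers in the spectrum of iid matrices with bounded rank perturbations. *Probab. Theory Relat. Fields* 155.
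- Yarotsky, D., Golikov, E., Gusev, Y. (2026). Gradient flow through diagram expansions: learning regimes and explicit solutions. *ICML*. arXiv:2602.04548.

## A Literature survey

**Learning in linear recurrent networks.** The model, its time expansion, and the observations of acceleration and low rank are due to Schuessler et al. (2020). They also noticed an extra acceleration at third order, which is the first sign of our rich regime. Proca et al. (2025) treat temporal tasks under alignment assumptions. Bordelon et al. (2025) derive effective equations for an outlier eigenvalue at small initialization.

**Convergence and stability.** Hardt et al. (2018) keep the system stable by projection, and Kawaguchi (2021) does so by normalizing the recurrent matrix. Dandapanthula and Ramdas (2025) use a conservation law to control an equilibrium model with scalar state. Our recurrent matrix is large and unconstrained.

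**Spectra of trained weights.** Tao (2013) locates the outliers created by a deterministic finite-rank perturbation. Mean-field calculations describe outliers of trained feedforward networks (Lauditi et al., 2026) and learned eigenvalues of recurrent ones (arXiv:2612.24853). We know of no earlier proof of an outlier formula, or of stability, along (1) for $g>0$.

**Mathematical ingredients.** Kernels like (7) come from Krein's (1954) solution of the inverse string problem, and determinant formulas for inverse problems go back to Dyson (1976). The passage from a Riccati equation to its Borel transform parallels Simon (1999). Fukumizu (1998) used matrix Riccati equations to solve balanced linear networks. Chizat et al. (2024) represent a wide linear network by a deterministic matrix with nonnegative entries, which is related to our diagram positivity. The Fuss–Catalan asymptotics and the exponent $3/2$ for the *untrained* resolvent appear in Haagerup et al. (2010).

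## B Summation of the time expansion

### B.1 Proof of Proposition 3.1

By (3), we have $\mathbf x'=\mathbf R\mathbf y-\theta\mathbf x$, $\mathbf y'=\mathbf R\mathbf x-\theta\mathbf y$ and $(\mathbf R^{-1})'=-\mathbf x\mathbf y^\top-\mathbf y\mathbf x^\top$. Since $H=(\mathbf R^{-1}-k^{-1})^{-1}$,

$$H'=H(\mathbf x\mathbf y^\top+\mathbf y\mathbf x^\top)H,\qquad H\mathbf R=k(H-\mathbf R).$$

Using $\mathbf x^\top\mathbf R\mathbf x=\mathbf y^\top\mathbf R\mathbf y=0$ and $\mathbf x^\top\mathbf R\mathbf y=\theta$, we find

$$h_{ii}'=2(h_{12}-\theta)(k+h_{ii}),\qquad h_{12}'=(k+h_{11})(k+h_{22})-k^2+h_{12}^2-2\theta h_{12}.$$

The square root in (5) thus has logarithmic derivative $2(h_{12}-\theta)$. Adding its derivative to $h_{12}'$ gives $h'=h^2-2\theta h-k^2$. Comparing powers of $k$ gives (6). ∎

### B.2 Analytic preliminaries

For the real normalized flow, $|\hat x|,|\hat y|\le1$. Hence $|h_{ii}/k|\le\frac12$ for $|k|\ge3\|R\|$. Cauchy's estimate then gives $|c_j|\le \mathrm{const}\cdot(3\|R\|)^{j+1}$, so $\varphi$ is entire.

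The Fredholm series is

$$D[\psi](s)=\sum_{n\ge0}\frac{s^n}{n!}\int_{[0,1]^n}\det\Big[\tfrac12\varphi(s|t_i-t_l|)+\big(\tfrac12\varphi-\psi\big)(s(t_i+t_l))\Big]_{i,l=1}^n\,dt.$$

By Hadamard's inequality it is entire in $s$. It also depends continuously on $(\varphi,\psi)$ under locally uniform convergence. Each of its Taylor coefficients is a polynomial in finitely many Taylor coefficients of $\varphi$ and $\psi$.

### B.3 A diagonal model

The recurrence (6) is the same for all solutions of (3). It therefore suffices to solve it on a sufficiently rich family of them.

**Lemma B.1.** *Let $S,G$ be complex diagonal matrices with $S$ invertible, and let $\xi$ be a complex vector. Solve (3) from $R(0)=S$ and $\hat x(0)=\hat y(0)=\xi$. Then $\varphi(\sigma)=\xi^\top Se^{\sigma S}\xi$. With $\psi(\sigma)=\xi^\top Ge^{\sigma S}\xi$, for small $s$,*

$$\det\Big(I-G\int_0^s\hat y\hat x^\top\Big)=\frac{D[\psi](s)}{D[0](s)},$$

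*and (8) holds.*

*Proof.* By uniqueness, $R=R^\top$, $\hat x=\hat y$ and $u=v$. Thus $h_{11}=h_{22}$ and $c_j=\hat x^\top R^{j+1}\hat x$, which gives the formula for $\varphi$.

Since $R'=uu^\top$ and $u'=Ru$, the matrix $R^2-uu^\top$ is constant. Define $U$ by $U'=-RU$ and $U(0)=I$. Then

$$U''=(R^2-uu^\top)U=S^2U-S\xi\,\ell,\qquad \ell(\sigma):=\xi^\top SU(\sigma).$$

Put $\tilde U=-S^{-1}U'=S^{-1}RU$. Variation of constants gives

$$U(s)=e^{-sS}-\int_0^s\sinh((s-\sigma)S)\,\xi\,\ell(\sigma)\,d\sigma,\qquad \tilde U(s)=e^{-sS}+\int_0^s\cosh((s-\sigma)S)\,\xi\,\ell(\sigma)\,d\sigma.$$

The first identity implies $(I+V)\ell=\ell_0$, where $\ell_0(\sigma)=\xi^\top Se^{-\sigma S}$ and

$$V(\sigma,\sigma')=\tfrac12[\varphi(\sigma-\sigma')-\varphi(\sigma'-\sigma)]\,\mathbf 1_{\sigma'<\sigma}.$$

This Volterra kernel is continuous and vanishes on the diagonal, so $\det(I+V)=1$.

Set $A_G=e^{sS}[\tilde U-S^{-1}G(\tilde U-U)]$. Since $\int_0^s\hat y\hat x^\top=S^{-1}-R^{-1}$ and $RU=S\tilde U$,

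$$\Big(I-G\int_0^s\hat y\hat x^\top\Big)S\tilde U=Se^{-sS}A_G.$$

The determinant in the lemma therefore equals $\det A_G/\det A_0$. Furthermore,

$$A_G=I+\int_0^sq(\sigma)\ell(\sigma)\,d\sigma,\qquad q(\sigma)=e^{sS}\big[\cosh((s-\sigma)S)-S^{-1}Ge^{(s-\sigma)S}\big]\xi.$$

By Sylvester's identity, $\det A_G$ is the Fredholm determinant of the kernel $\ell(\sigma)q(\sigma')$. Multiplying by $\det(I+V)=1$ replaces this kernel by

$$V(\sigma,\sigma')+\ell_0(\sigma)q(\sigma')=\tfrac12\varphi(|\sigma-\sigma'|)+\big(\tfrac12\varphi-\psi\big)(2s-\sigma-\sigma').$$

The reflection $\sigma\mapsto s-\sigma$ turns it into (7). Hence $\det A_G=D[\psi]$.

Finally, take $G=S$. The determinant in the lemma becomes $\det(SR^{-1})$, which equals $1/p$ because $(\log\det R)'=\theta$. Also $D[\varphi]=\det(e^{sS}U)$, so $(\log D[\varphi])''=-\operatorname{tr}R'=-c_1$. ∎

**Remark B.2.** Take $S=\operatorname{diag}(1,\dots,n)$. By Vandermonde inversion, the numbers $\xi_i^2$ can be chosen to give $\varphi$ any prescribed first $n$ Taylor coefficients. For a dense set of these coefficients all $\xi_i\ne0$, and $G$ can then be chosen to prescribe the first $n$ coefficients of $\psi$. So a polynomial identity in these coefficients that holds for all diagonal models holds identically. In particular, (8) holds for the formal power series solution of (6) with arbitrary initial data.

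### B.4 Proof of Theorem 4.1

By Remark B.2, the identities

$$D[\varphi](s)=\exp\Big(-\int_0^s(s-\sigma)c_1(\sigma)\,d\sigma\Big),\qquad pD[\varphi]=D[0]$$

hold to all orders at $0$. Here we used $D[\varphi](0)=1$ and $D[\varphi]'(0)=0$. By analyticity they hold on the whole maximal interval. This proves (8) and shows that $D[\varphi]>0$ there.

We have $\|W'\|_*\le1$ and $|m'|,|w'|\le\sqrt\eta$. At a finite endpoint $s_\pm$ the parameters therefore converge. The limit must satisfy $\det(I-W)=0$, since otherwise the solution would continue. This determinant is Lipschitz in $s$ near $s_\pm$, so (4) gives $p\ge c/|s-s_\pm|$ for some $c>0$. Hence $D[\varphi](s_\pm)=0$, which proves part 1. It also follows that $|z|\to\infty$ at $s_\pm$.

Under GF, $\dot z=(F-z)(\rho^2-\eta^2)$, so $z$ stays between $z_0$ and $F$. Thus $s(t)$ stays away from finite endpoints. It cannot reach an infinite endpoint in finite time either, because

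$$\int_0^t\dot s^2=\int_0^t\big[(F-z)\dot z+\eta^2(F-z)^2\big]\le(F-z_0)^2\big(\tfrac12+\eta^2t\big).$$

Formula (9) follows from (2) and (4). ∎

## C The large-size limit

### C.1 Initial chains

We use two standard facts, both holding almost surely.

- For every $j$, $\limsup_N\|W_0^j\|\le(j+1)g^j$ (Bai and Yin, 1986).
- The normalized trace of a word of length $l$ in $W_0,W_0^\top$ converges to $g^l$ times the number of non-crossing pairings that match each $W_0$ with a $W_0^\top$. This is the leading order of Wick's formula; see Mingo and Speicher (2017).

By the first fact and submultiplicativity, the series

$$G_\lambda=(\lambda-W_0)^{-1}=\sum_{l\ge0}\lambda^{-l-1}W_0^l$$

converges in norm, uniformly in large $N$ and in $|\lambda|\ge g'>g$. This includes $R_0=G_1$.

Write $\tau$ for the limiting normalized trace. Consider a chain whose ends are columns of $B_0$ or $C_0$. By concentration of Gaussian quadratic forms, it converges to $\tau$ of its word if the two ends coincide, and to $0$ otherwise. In particular, **every initial chain has a nonnegative limit**.

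**Counting the pairings.** We claim that

$$\tau\big(G_\lambda R_0^\top(R_0R_0^\top)^n\big)=\nu_n(\lambda).$$

Let $\mathbf J=\left(\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right)$ and $\mathbf W=\left(\begin{smallmatrix}0&W_0\\W_0^\top&0\end{smallmatrix}\right)$. Expand $\mathbf G=(\mathbf J-k-\mathbf W)^{-1}$ as a formal series in $k$ and $g$. Its upper right block is $\mathbf G_{12}=\sum_nk^{2n}R_0^\top(R_0R_0^\top)^n$. Its diagonal blocks have a common limiting trace $\mu$.

Let $\mathcal G$ be the $2\times2$ matrix of limiting block traces. Splitting each pairing at the partner of the first letter gives

$$\mathcal G=(\mathbf J-k)^{-1}(I+g^2\mu\,\mathcal G).$$

Thus $\mathcal G=(\mathbf J-\omega)^{-1}$ with $\omega=k+g^2\mu$. It follows that $\mu=\omega/(1-\omega^2)$, which is the first equation of (11), and that $\tau(\mathbf G_{12})=1/(1-\omega^2)$.

Next let $\gamma_l=\tau(W_0^l\mathbf G_{12})$. For $l\geq1$, the first $W_0$ must be paired with a $W_0^\top$ inside $\mathbf G_{12}$. That letter splits $\mathbf G_{12}$ into two copies of itself, so $\gamma_l=g^2\gamma_0\gamma_{l-1}$. Summing $\lambda^{-l-1}\gamma_l$ gives the second equation of (11) and proves the claim.

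For (12), note that $\mu=\sum_n\nu_n(1)k^{2n+1}$, so $g^2\nu_n(1)=[k^{2n+1}]\omega$ for $n\geq1$. Rewrite (11) as

$$\omega=k\beta\Big(1+\frac{g^2\beta\omega^2}{1-\beta\omega^2}\Big).$$

Lagrange inversion now gives (12). The case $g=0$ is immediate from (11).

**Alternating chains.** For one channel define

$$\xi_0=\hat x(0),\quad\zeta_0=\hat y(0),\qquad \xi_{j+1}=R_0\zeta_j,\quad\zeta_{j+1}=R_0^\top\xi_j.$$

Both $|x(0)|^2$ and $|y(0)|^2$ tend to $\nu_0(1)=\beta$. By the claim and cyclicity of the trace,

$$\xi_i^\top\xi_j,\ \zeta_i^\top\zeta_j\to\varphi_1^{(i+j-1)}(0)\quad(i+j\ge1),\qquad \xi_i^\top G_\lambda\zeta_j\to\varphi_\lambda^{(i+j)}(0). \tag{14}$$

In (5), $h_{12}\to0$ coefficientwise, while $h_{11}$ and $h_{22}$ have the same limit. With the bound in B.2, this shows that the finite-size functions $\varphi$ converge locally uniformly to $\varphi_1$. The determinants in (8) then converge locally uniformly too.

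### C.2 The limiting solution

The limiting data satisfy $c_{2n}(0)=0$ and $c_{2n-1}(0)=\nu_n(1)/\rho_0>0$. By (6) and $p''=2c_1p$, the Taylor coefficients of $p$ and of each $c_j$, $j\ge1$, are polynomials in these data with nonnegative coefficients.

The function $c_1=-(\log D[\varphi])''$ is meromorphic, with poles exactly at the zeros of $D[\varphi]$. Its radius of convergence $s_*$ is finite, because $c_1(0)>0$, $c_1'(0)=0$ and

$$c_1''=4c_3+2c_1^2\ge2c_1^2\quad\text{on }[0,s_*).$$

Pringsheim's theorem says that a series with nonnegative coefficients is singular at the positive point of its circle of convergence. So $s_*$ is the smallest positive zero of $D[\varphi]$.

The meromorphic function $p$ is at least $1$ on $[0,s_*)$, and $p''=2c_1p$ forces it to have a pole at $s_*$. Since $\rho\ge\rho_0>\eta$, the function $z$ increases strictly from $0$ to $\infty$. Consequently $s_a(t)\uparrow z^{-1}(F_a)<s_*$.

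### C.3 From coefficients to trajectories

For each channel $a$, run the normalized flow from $W_0$ and the $a$-th columns of $B_0,C_0$. A *vector of channel $a$* is any of its $m,w,x,y,\hat x,\hat y,u,v$, possibly multiplied by a fixed power of $W_0$.

**Lemma C.1.** *Fix $s_1<s_*$. For large $N$ these flows exist on $[0,s_1]$ and, together with $R$, are bounded in norm independently of $N$. Uniformly in all time arguments in $[0,s_1]$:*

1. *The finite-size functions $p,\rho,z$ converge to the limiting ones.*
2. *Inner products of vectors of different channels tend to $0$.*
3. *Within a channel, $\hat x(\sigma)^\top W_0^l\hat y(\sigma')$ has a nonnegative limit. Also, $u(\sigma)^\top u(\sigma')$ and $v(\sigma)^\top v(\sigma')$ have a common limit $\Gamma(\sigma,\sigma')\ge0$.*
4. *For $|\lambda|>g$, $\det(I-G_\lambda\Delta W(s))\to D[\varphi_\lambda](s)/D[0](s)$.*

*Proof.* Existence and part 1 follow from Theorem 4.1 and the convergence of the determinants. At finite size,

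$$\|R(s)-R_0\|\le\int_0^s|u||v|\le\int_0^sc_1=-(\log D[\varphi])'(s),$$

which is bounded in $N$. Also $\|\Delta W\|_*\le s$ and $|\hat x|,|\hat y|\le1$.

The equations for $(W,R,\hat x,\hat y)$ are polynomial, with norm estimates independent of $N$. The solutions thus extend holomorphically, with uniform bounds, to a fixed complex neighborhood of $[0,s_1]$. So do $p$, $x\propto p\hat x$, $m=(I-W)x$, and likewise $y,w$.

The scalars in parts 2–4 are therefore uniformly bounded holomorphic functions of one or two times. By Vitali's theorem, it suffices to take limits of their Taylor coefficients at $0$.

*Part 2.* Each Taylor coefficient of a vector of channel $a$ is a finite combination of words applied to the initial $m_a,w_a$, with convergent scalar coefficients. Chains joining different channels tend to $0$.

*Part 4.* Write (3) as $\hat x'=u-(\hat x^\top u)\hat x$, $\hat y'=v-(\hat y^\top v)\hat y$, together with

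$$u'(s)=R_0v(s)+\int_0^su(\sigma)\,v(\sigma)^\top v(s)\,d\sigma,\qquad v'(s)=R_0^\top u(s)+\int_0^sv(\sigma)\,u(\sigma)^\top u(s)\,d\sigma. \tag{15}$$

By induction, the Taylor coefficients of $\hat x,u$ are combinations of the $\xi_j$, and those of $\hat y,v$ are combinations of the $\zeta_j$. The scalar factors are universal polynomials in $\xi_i^\top\xi_j$ and $\zeta_i^\top\zeta_j$ with $i+j\ge1$.

The determinant in part 4 is the Fredholm determinant of the kernel $-\hat x(\sigma)^\top G_\lambda\hat y(\sigma')$. Its Taylor coefficients are thus universal polynomials in the left sides of (14). In a diagonal model, those left sides equal $\varphi^{(i+j-1)}(0)$ and $\psi^{(i+j)}(0)$ exactly. Lemma B.1 and Remark B.2 now identify the limit.

*Part 3.* Put $\tilde x=p\hat x$ and $\tilde y=p\hat y$. The system

$$R'=uv^\top,\quad u'=Rv,\quad v'=R^\top u,\quad \tilde x'=R\tilde y,\quad\tilde y'=R^\top\tilde x$$

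contains no minus signs. Hence the limits of $\tilde x(\sigma)^\top W_0^l\tilde y(\sigma')$ and $u(\sigma)^\top u(\sigma')$ have nonnegative Taylor coefficients. Pringsheim's theorem, applied on the diagonal $\sigma=\sigma'$, shows that these series converge on $[0,s_1]^2$. Their sums are nonnegative there, and dividing by $p(\sigma)p(\sigma')$ preserves the sign. The limits for $u$ and $v$ agree by the symmetry of (14) and (15). ∎

### C.4 Proof of Theorem 5.1

It remains to assemble the channels. Let

$$W^\sharp(t)=W_0+\sum_a\Delta W_a(s_a(t)),\qquad R^\sharp(t)=R_0+\sum_a\int_0^{s_a(t)}u_av_a^\top,$$

and let $B^\sharp,C^\sharp$ have columns $m_a(s_a(t)),w_a(s_a(t))$. These matrices are bounded in operator norm, uniformly in $t$ and large $N$. We show that, uniformly in $t\ge0$,

$$\|W-W^\sharp\|_*+\|R-R^\sharp\|_*+\|B-B^\sharp\|_F+\|C-C^\sharp\|_F\to0. \tag{$\ast$}$$

*Bounded times.* Regard (1), together with $\dot R=R\dot WR$, as a polynomial system for $(W,R,B,C)$. It preserves the relation $(I-W)R=I$. On sets bounded in operator norm, it is Lipschitz for the norm in $(\ast)$, independently of $N$.

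By Lemma C.1(2), $R^\sharp$ and its transpose act on vectors of channel $a$ as $R_a$ and its transpose, up to $o(1)$. With Lemma C.1(1), this gives $C^{\sharp\top}R^\sharp B^\sharp=\operatorname{diag}(z(s_a))+o(1)$. It also shows that the superposition satisfies the polynomial system up to $o(1)$. Grönwall's inequality gives existence and $(\ast)$ on every fixed interval $[0,T]$.

*Large times.* At time $T$, both $X^\top X$ and $Y^\top Y$ tend to $\operatorname{diag}(\rho(s_a)-\eta)\succeq I$. So there is a radius $\delta>0$, independent of $T$, with the following property for large $N$. Within distance $\delta$ of the parameters at time $T$, the matrix $R$ is uniformly bounded and the singular values of $X,Y$ are at least $\frac12$. In this ball,

$$\frac{d}{dt}\tfrac12\|E\|_F^2\le-\|YEX^\top\|_F^2\le-\tfrac1{16}\|E\|_F^2.$$

The speed of $(W,R,B,C)$ is at most $K\|E\|_F$, with $K$ independent of $N$ and $T$. The displacement after time $T$ is therefore at most $16K\|E(T)\|_F$. This is arbitrarily small for large $T$ and then large $N$. Hence the flow stays in the ball and converges to zero loss.

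The displacement of the superposition after $T$ is also small. This proves $(\ast)$ and the theorem. ∎

## D Proof of Theorem 6.1

**The characteristic polynomial.** The left side of (13) equals $\det(I-G_\lambda\Delta W(t))$. We use the standard bounds

$$|\det(I+A)|\le e^{\|A\|_*},\qquad|\det(I+A)-\det(I+A')|\le\|A-A'\|_*\,e^{1+\|A\|_*+\|A'\|_*}.$$

By $(\ast)$, we may replace $\Delta W$ by $\sum_a\Delta W_a$. By Lemma C.1(2) and the series for $G_\lambda$, we have $\|\Delta W_aG_\lambda\Delta W_b\|_*\to0$ for $a\ne b$. The determinant therefore equals $\prod_a\det(I-G_\lambda\Delta W_a)+o(1)$, and Lemma C.1(4) applies.

The factors are equicontinuous in $(s,1/\lambda)$, so the convergence is uniform. Hurwitz's theorem gives the statement about eigenvalues.

**Positivity.** Write $\Delta(s,\lambda)=D[\varphi_\lambda](s)/D[0](s)$. This function is holomorphic in $|\lambda|>g$ and equals $1$ at infinity. For large $|\lambda|$,

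$$-\log\Delta(s,\lambda)=\sum_{j\ge1}\frac{T_j(s)}{j\lambda^j},\qquad T_j(s)=\lim_N\operatorname{tr}\big(W(s)^j-W_0^j\big),$$

where $W(s)$ is the one-channel normalized flow.

Substitute $W(s)=W_0+\int_0^s\hat y\hat x^\top$ and expand. Each resulting term is an integral over a cube $[0,s]^n$ of a product of kernels $\hat x(\sigma)^\top W_0^l\hat y(\sigma')$. By Lemma C.1(3), $T_j(s)$ is nonnegative and nondecreasing in $s$.

The only singularities of $\log\Delta$ in $|\lambda|>g$ are zeros of $\Delta$. Hence

$$\lambda_*(s)=\max\Big\{g,\ \limsup_jT_j(s)^{1/j}\Big\},$$

which is nondecreasing. If $\lambda_*(s)>g$, Pringsheim's theorem shows that $\Delta(s,\lambda_*(s))=0$.

**Stability.** By Hurwitz's theorem, $\lambda_*$ is continuous, and $\lambda_*(0)=g<1$. It cannot take the value $1$, because $\Delta(s,1)=1/p(s)>0$. Thus $\lambda_*<1$ on $[0,s_*)$.

As $s\uparrow s_*$, the functions $\Delta(s,\cdot)$ stay locally bounded, since $\|\Delta W\|_*\le s_*$. Every subsequential limit equals $1$ at infinity and vanishes at $\lambda=1$. Hurwitz's theorem gives $\lambda_*(s)\to1$.

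Finally, fix $g'>\max_a\lambda_*(s_a(\infty))$. By compactness, the right side of (13) is bounded away from zero for all $t$ and $|\lambda|\ge g'$. Uniform convergence proves part 3. ∎

## E Proof of Theorem 7.1

**Rescaling.** For $\eta=0$, (12) gives $c_{2n-1}(0)=\beta^{3n}Q_n(g)$. By homogeneity of (6),

$$p(s)=P_g(\beta^{3/2}s),$$

where $P_g$ is given by (8) with $\varphi(\sigma)=\sum_{n\ge1}Q_n(g)\sigma^{2n-1}/(2n-1)!$. This definition also makes sense at $g=1$, where

$$Q_n(1)=\frac1{2n+1}\binom{3n}n\le(27/4)^{n-1}.$$

The argument of C.2 applies to every $g\in[0,1]$. So the Taylor coefficients of $P_g$ are nonnegative, and they are continuous and nondecreasing in $g$. Let $b_g$ be the first positive pole of $P_g$. By (10), $P_0(\sigma)=1/(1-\sigma\tanh\sigma)$. Therefore

$$0<b_1\le b_g\le b_0<1.2.$$

**Part 1.** Put $b=\beta^{3/2}s(\infty)$. By (2) and (9),

$$\int_0^bP_g^2=F\sqrt\beta,\qquad \mathcal T=\frac{\beta^{-5/2}}F\int_0^bP_g^{-2}.$$

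Choose an absolute constant $\delta>0$ with $P_1\le2$ on $[0,\delta]$. Since $1\le P_g\le P_1$ there,

$$\min\{F\sqrt\beta/4,\ \delta\}\le b\le\min\{F\sqrt\beta,\ 1.2\},\qquad \tfrac14\min\{b,\delta\}\le\int_0^bP_g^{-2}\le b.$$

This gives both estimates.

For monotonicity, use the accumulated error $e=\int_0^t(F-z)$ as the time variable. Then $ds/de=\rho$ and $dz/de=\rho^2$. The function $\rho=\beta P_g(\beta^{3/2}s)^2$ increases in $s$ and strictly increases in $g$. By ODE comparison, a larger $g$ reaches $z=F$ at a strictly smaller value of $e$. That value is $F\mathcal T$.

**Part 2.** Define

$$\kappa=\int_0^{b_1}P_1(\sigma)^{-2}\,d\sigma. \tag{16}$$

If $t_a$ is the time at which $z=aF$, then

$$F\beta^{5/2}t_a=\int_{\{\sigma\geq0:\ z\le aF\}}\frac{P_g(\sigma)^{-2}}{1-z/F}\,d\sigma,\qquad z=\beta^{-1/2}\int_0^\sigma P_g^2.$$

Fix $b'<b_1$. As $g\uparrow1$, we have $P_g\to P_1$ and $z\to0$ uniformly on $[0,b']$. The remaining part of the integral is at most $1.2\,P_g(b')^{-2}/(1-a)$. Letting $b'\uparrow b_1$ gives the limit $\kappa$.

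**Part 3.** By $(\ast)$, it suffices to consider the normalized flow up to a fixed time below $s_*$. With $\Gamma$ from Lemma C.1, define

$$\alpha_j'(s)=\alpha_{j-1}(s)+\int_0^s\Gamma(\sigma,s)\alpha_j(\sigma)\,d\sigma,\qquad\alpha_j(0)=\delta_{j0},\qquad\alpha_{-1}=0.$$

Since $\Gamma\ge0$, the functions $\alpha_0(s)s^j/j!$ form a supersolution. Thus $0\le\alpha_j\le\alpha_0s^j/j!$.

The series $\sum_j\alpha_j\xi_{j+1}$ and $\sum_j\alpha_j\zeta_{j+1}$ solve (15) with both inner products replaced by $\Gamma$. By Grönwall's inequality they differ from $u$ and $v$ by $o(1)$, uniformly in time. Integrating $(p\hat x)'=pu$ gives

$$\hat x(s)=\frac{\xi_0}{p(s)}+\sum_{j\ge0}A_j\xi_{j+1}+o(1),\qquad 0\le A_j:=\frac1{p(s)}\int_0^sp\,\alpha_j\le A_0\frac{s^j}{j!}.$$

The same formula holds for $\hat y$, with $\zeta$ in place of $\xi$.

Take the inner product with $\xi_1$. The limiting inner products in (14) are nonnegative and $|\hat x|=1$, so $A_0\le1/\lim|\xi_1|=\beta^{-3/2}$. Also $|\xi_{j+1}|^2\to\beta^{3(j+1)}Q_{j+1}(g)$. Since $\beta^{3/2}s<1.2$,

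$$A_j\lim_N|\xi_{j+1}|\le\frac{(1.2\sqrt{27/4})^j}{j!}\le\frac{3.2^j}{j!}.$$

Put $\varepsilon_r=\sum_{j\ge r}3.2^j/j!$, and let $\Pi$ be the orthogonal projection onto the span of $\xi_0,\dots,\xi_r$. Then $|(I-\Pi)\hat x|\le\varepsilon_r+o(1)$, so

$$\|\Delta W-\Delta W\Pi\|_*\le s\varepsilon_r+o(1).$$

As $\Delta W\Pi$ has rank at most $r+1$, the singular value bound follows.

Finally, the families $(\xi_j)_{j\le r}$ and $(\zeta_j)_{j\le r}$ have the same limiting Gram matrix. By polar decomposition, there are orthogonal matrices $O_N$ with $O_N\xi_j-\zeta_j\to0$ for $j\le r$. Hence $|O_N\hat x-\hat y|\le2\varepsilon_r+o(1)$, and

$$s\ge\|\Delta W\|_*\ge\int_0^s\hat y^\top O_N\hat x\ge s(1-2\varepsilon_r)-o(1).$$

Letting $r\to\infty$ gives $\|\Delta W\|_*\to s$. ∎
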